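# PROXIMAL DECOMPOSITION WITH TWO INDEPENDENT SCALING FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on a finite dimensional space and let $A$ be a subspace. To find $(x,y)\in A\times A^\perp$ with $y\in Tx$, Mahey, Oualibouch, and Pham Dinh Tao wrote down an iteration with a primal factor $\lambda$ and a dual factor $\mu$, and then imposed $\lambda\mu=1$. We determine what happens without that constraint. The iteration converges on every solvable problem in which $T$ is a convex subdifferential if and only if $\lambda\mu\le2$. With a relaxation factor $\theta>0$, the exact condition is $\theta<2$ and $\theta\lambda\mu\le2$. For general maximal monotone operators, $\lambda\mu=1$ is necessary, whatever the relaxation. When $T$ is close, in a relative sense, to a symmetric positive definite matrix leaving $A$ invariant, large factors give a linear rate independent of the condition number. No fixed choice with $\lambda\mu=1$ has this property.

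**Key words.** proximal decomposition, partial inverse, Moreau envelope, convex programming

**AMS subject classifications.** 90C25, 47H05

## 1. Introduction.

Let $X$ be a finite dimensional Euclidean space, $A$ a subspace, and $B=A^\perp$. We write $x_A$ and $x_B$ for the orthogonal projections of $x$. Given a maximal monotone operator $T$ with graph $\mathrm{Gr}(T)$, the problem is

$$\text{(P)}\qquad\text{Find }(x,y)\in(A\times B)\cap\mathrm{Gr}(T).$$

We speak of the *convex case* when $T=\partial f$ with $f$ proper, convex, and lower semicontinuous. Then (P) is the optimality system for minimizing $f$ on $A$. In decomposition methods, $f$ is separable and $A$ carries the coupling constraints.

Mahey, Oualibouch, and Pham Dinh Tao [6, eq. (2)] formulated the following *modified proximal decomposition*, with two positive factors $\lambda$ and $\mu$. We add a relaxation factor $\theta>0$, which equals one in [6].

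ALGORITHM 1 (MPD). *Given $(x_k,y_k)\in A\times B$, compute*

$$u_k=(I+\lambda T)^{-1}(x_k+\lambda y_k),\qquad v'_k=(I+\mu T^{-1})^{-1}(y_k+\mu x_k),\tag{1}$$

*and set $x_{k+1}=(1-\theta)x_k+\theta(u_k)_A$ and $y_{k+1}=(1-\theta)y_k+\theta(v'_k)_B$.*

If $\lambda\mu=1$, the pair $(u_k,v'_k)$ lies on $\mathrm{Gr}(T)$, and the authors of [6] retain only this case. It gives their Algorithm SPDG, which is a scaled form of Spingarn's partial inverse method [11], [12] and an instance of Douglas–Rachford splitting [3]. If $\lambda\mu\ne1$, the pair generally leaves the graph and their convergence proof does not apply. We know of no analysis of this case. We ask whether the constraint $\lambda\mu=1$ is needed, and whether anything is gained by dropping it.

The case $\lambda\mu=1$ is well understood. For $T$ strongly monotone with modulus $\rho$ and Lipschitz with constant $L$, the linear rate of [6] was improved by Alves and Lima [1]. For gradients, Giselsson and Boyd [5] obtained the tight ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/\rho$, at the best scaling and relaxation.

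The closest work in spirit is that of Nilsson, Åkerman, and Giselsson [7]. They show that Douglas–Rachford splitting admits unequal steps on its two operators in the convex case, although Ryu [9] had excluded this for general monotone operators. Their parameter region resembles ours, but the algorithms differ. On (P), theirs evaluates one resolvent of $T$ and relaxes $x$ and $y$ separately, as in [4] (see the Appendix). MPD evaluates two different resolvents of the same operator, which places it outside the class characterized in [7] and [9].

In §2 we describe the two decompositions behind (1) and introduce a merit function. In §3 we find all the parameters for which MPD converges from every starting point on every solvable problem of a given class:

| Class of operators | Exact condition | Case $\theta=1$ |
|---|---|---|
| maximal monotone | $\theta<2$ and $\lambda\mu=1$ | $\lambda\mu=1$ |
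| convex subdifferentials | $\theta<2$ and $\theta\lambda\mu\le2$ | $\lambda\mu\le2$ |

In §4 we show what the second resolvent buys. For operators that couple $A$ and $B$ weakly (Definition 4.1), all sufficiently large $\lambda$ and $\mu$ give a rate bounded in terms of the coupling alone. On the same class, SPDG with fixed parameters needs at least of the order of $\sqrt\kappa$ iterations per digit of accuracy in the worst case.

## 2. Two decompositions on the graph of a maximal monotone operator.

Put $p=\lambda\mu$ and $c=\sqrt p$. Multiplying $T$ and $y$ by $\alpha>0$ changes $(\lambda,\mu)$ into $(\lambda/\alpha,\alpha\mu)$ and leaves the iteration otherwise unchanged. Taking $\alpha=\sqrt{\lambda/\mu}$, we may assume in all proofs that

$$\lambda=\mu=c.$$

We identify $(x,y)\in A\times B$ with $z=x+y$. In the original variables, $\|z\|^2$ is $\|x\|^2+(\lambda/\mu)\|y\|^2$. A superscript $+$ refers to the next iterate.

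The resolvents in (1) determine two points $(u,v)$ and $(u',v')$ of $\mathrm{Gr}(T)$, uniquely characterized by

$$u+cv=x+cy,\qquad v'+cu'=y+cx.\tag{2}$$

We regroup their components as

$$g=v_A+u'_B,\qquad g'=v'_A+u_B,\qquad s=u_A+v'_B,\qquad s'=u'_A+v_B,$$

so that

$$u=s_A+g'_B,\qquad v=g_A+s'_B,\qquad u'=s'_A+g_B,\qquad v'=g'_A+s_B.\tag{3}$$

Projecting (2) on $A$ and on $B$ gives

$$s=z-cg,\qquad s'=z-g'/c,\qquad z^+=z-\theta cg.\tag{4}$$

The residuals $g$ and $g'$ measure how far the two points of the graph are from $A\times B$. Set

$$w=g'-g,\qquad r=c(s-s')=g'-pg,\qquad m=\langle u-u',v-v'\rangle\ge0.$$

By (3), $u-u'=r_A/c+w_B$ and $v-v'=-w_A-r_B/c$. Hence

$$cm=-\langle r,w\rangle=(p-1)\langle g,w\rangle-\|w\|^2,\tag{5}$$

$$\|u-u'\|^2+\|v-v'\|^2=\|w\|^2+\|r\|^2/p.\tag{6}$$

PROPOSITION 2.1. *For all positive $\lambda,\mu,\theta$, the fixed points of MPD are exactly the solutions of* (P).

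*Proof.* At a solution, both decompositions equal $(x,y)$, so $g=0$. Conversely, if $g=0$, then (5) and $m\ge0$ force $w=0$. Thus $g'=0$, and (3)–(4) give $(x,y)=(u,v)\in\mathrm{Gr}(T)$. □

For the rest of this section, let $T=\partial f$. Write

$$[a,b]=f(a)+f^*(b)-\langle a,b\rangle$$

for the Fenchel gap, which is nonnegative and vanishes exactly on $\mathrm{Gr}(T)$. For $a,\tilde a\in\operatorname{dom}f$ and $b,\tilde b\in\operatorname{dom}f^*$, we have

$$[a,b]+[\tilde a,\tilde b]=[a,\tilde b]+[\tilde a,b]+\langle a-\tilde a,\tilde b-b\rangle\ge\langle a-\tilde a,\tilde b-b\rangle.\tag{7}$$

In particular, the gaps $D=[u,v']$ and $D'=[u',v]$ satisfy $D+D'=m$.

Consider the Moreau envelopes

$$\Phi_t(x,y)=\min_a\Big\{f(a)-\langle y,a\rangle+\frac1{2t}\|a-x\|^2\Big\}.$$

For $p\ne1$, we define on $A\times B$

$$W=\Phi_{1/c}-\Phi_c,\qquad R=\frac{2c}{p-1}\,W.$$

Subtracting two regularizations to obtain a merit function is the idea behind the D-gap function for variational inequalities [8].

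LEMMA 2.2. *Let $T=\partial f$ and $p\neq1$. Then*

$$W=\min_{a,b}\Big\{f(a)+f^*(b)-\langle y,a\rangle-\langle x,b\rangle+\frac c2\|a-x\|^2+\frac c2\|b-y\|^2\Big\},\tag{8}$$

*and the minimum is attained at $(u',v)$. Moreover,*

$$(p-1)R=(p-1)\|g\|^2+\|w\|^2+2cD'=(p-1)\|g'\|^2-p\|w\|^2-2cD.\tag{9}$$

*Proof.* By (2), the minimum over $a$ in (8) is attained at $u'$, and its value is $\Phi_{1/c}$. The minimum over $b$ is attained at $v$, and the one defining $\Phi_c$ at $u$. Since $f(u)+f^*(v)=\langle u,v\rangle$ and $\langle x,y\rangle=0$, these last two values add up to

$$\langle u-x,v-y\rangle+\frac c2\|v-y\|^2+\frac1{2c}\|u-x\|^2=0.$$

This proves (8).

Next, (3) gives

$$\langle u',v\rangle=\langle s',g\rangle,\qquad\langle y,u'\rangle+\langle x,v\rangle=\langle z,g\rangle,\qquad\|u'-x\|^2+\|v-y\|^2=\|g\|^2+\|s'-z\|^2.$$

With (4), we get $2cW=2cD'-2\langle g,g'\rangle+p\|g\|^2+\|g'\|^2$, which is the first identity in (9). The second follows from $D'=m-D$ and (5). □

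It follows that

$$\|g\|^2\le R\le\|g'\|^2\quad\text{if }p>1,\qquad\|g'\|^2\le R\le\|g\|^2\quad\text{if }p<1.\tag{10}$$

Also, $\min(1,p)\|w\|^2\le|p-1|R$ by (9). Thus $R$ is equivalent to $\|g\|^2+\|g'\|^2$, with constants depending only on $p$, and it vanishes exactly at the solutions.

## 3. The convergence of the modified algorithm.

We first show that MPD is a descent method for $R$ in the convex case. The proof takes a weighted sum of convexity inequalities between successive iterates, in the manner of [7] and [13].

THEOREM 3.1. *Let $T=\partial f$, $p\ne1$, and $\theta\max(1,p)\le2$. Then $R^+\le R$. If $p>1$, we have more precisely*

$$(p-1)(R-R^+)\ge2c(1-\beta)D'+\|w-\beta\delta\|^2,\tag{11}$$

*where $\delta=g'^+-g$ and $\beta=(p-1)/(p-1+\theta p)$.*

*Proof.* Suppose that $p>1$. Use the first form of (9) at $z$ and the second at $z^+$:

$$(p-1)(R-R^+)=-(p-1)\big(2\langle g,\delta\rangle+\|\delta\|^2\big)+\|w\|^2+p\|w^+\|^2+2c(D'+D^+).$$

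By (7) and (3),

$$D'+D^+=[u',v]+[u^+,v'^+]\ge\langle u'-u^+,v'^+-v\rangle=\langle s'-s^+,\delta\rangle.$$

Since $g'=g+w$ and $g^+=g+\delta-w^+$, relation (4) gives

$$c(s'-s^+)=\theta pg+pg^+-g'=(p-1+\theta p)g+p\delta-w-pw^+.$$

Apply this lower bound to the fraction $\beta$ of $D'+D^+$. The terms in $\langle g,\delta\rangle$ cancel, and completing the squares leaves

$$\begin{aligned}(p-1)(R-R^+)\ge{}&2c(1-\beta)(D'+D^+)+\|w-\beta\delta\|^2+p\|w^+-\beta\delta\|^2\\&+\big(1-\beta^2-p(1-\beta)^2\big)\|\delta\|^2.\end{aligned}$$

The last coefficient equals $\beta(1-\beta)(2-\theta p)\ge0$. This proves (11).

Suppose now that $p<1$. Take instead $\delta=g^+-g'$ and $\beta=(1-p)/(1-p+\theta p)$. Use the second form of (9) at $z$ and the first at $z^+$:

$$(1-p)(R-R^+)=-(1-p)\big(2\langle g',\delta\rangle+\|\delta\|^2\big)+p\|w\|^2+\|w^+\|^2+2c(D+D'^+).$$

As before, $D+D'^+\ge\langle u-u'^+,v^+-v'\rangle=\langle s-s'^+,\delta\rangle$, and

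$$c(s-s'^+)=(\theta-1)pg+g'^+=(1-p+\theta p)g'+\delta+p(1-\theta)w+w^+.$$

Apply this bound to the fraction $\beta$ of $D+D'^+$ and drop the remaining fraction. We obtain

$$\begin{aligned}(1-p)(R-R^+)\ge{}&p\|w+\beta(1-\theta)\delta\|^2+\|w^++\beta\delta\|^2\\&+\big(p-(1-\beta)^2-p\beta^2(1-\theta)^2\big)\|\delta\|^2.\end{aligned}$$

The last coefficient equals $\beta(1-\beta)(2-\theta)\ge0$. □

We now combine this descent property with an estimate of the distance to a solution.

THEOREM 3.2. *Let $T=\partial f$ and suppose that* (P) *has a solution $z^*$. If $\theta<2$ and $\theta p\le2$, then MPD converges to a solution from every starting point.*

*If in addition $p\ne1$ and $\theta p<2$, then $R_k=o(1/k)$. If also $\theta=1$, then*

$$R_k\le\frac{\|z_0-z^*\|^2}{(k+1)\min(p,\,2-p)}.\tag{12}$$

*Proof.* For $p=1$, MPD is the relaxed proximal point algorithm applied to the partial inverse of $T$. It converges for $0<\theta<2$ on every solvable maximal monotone problem [3], [11]. Assume therefore that $p\ne1$.

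For any solution $z^*=x^*+y^*$, relations (7) and (3) give

$$D'=[u',v]+[x^*,y^*]\ge-\langle u'-x^*,v-y^*\rangle=-\langle s'-z^*,g\rangle.$$

By (4), this reads $c\langle z-z^*,g\rangle\ge\langle g,g'\rangle-cD'$. Hence

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\theta E,\qquad E=2\langle g,g'\rangle-2cD'-\theta p\|g\|^2.\tag{13}$$

We show that $\|z_k-z^*\|$ converges and that $g_k,g'_k\to0$.

*Case $p<1$.* From $D'\le m$ and (5),

$$\langle g,g'\rangle-cD'\ge\langle g,g'\rangle+\langle r,w\rangle=p\|g\|^2+\langle r,g'\rangle.$$

As $(1-p)g'=r-pw$, we have $(1-p)\langle r,g'\rangle=\|r\|^2+pcm\ge0$. Therefore

$$E\ge p(2-\theta)\|g\|^2\ge p(2-\theta)R.\tag{14}$$

So $\|z_k-z^*\|$ is nonincreasing and $\sum\|g_k\|^2<\infty$. By (10), $\sum R_k<\infty$ and $g'_k\to0$.

*Case $p>1$.* By (5), $(p-1)\langle g,w\rangle\ge\|w\|^2+cD'$. Hence

$$E\ge(2-\theta p)\|g\|^2+\frac{2\|w\|^2+2cD'}{p-1}-2cD'.\tag{15}$$

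Summing (11) shows that $\sum D'_k<\infty$, so the negative term in (15) is summable. It follows from (13) that $\|z_k-z^*\|$ converges and that

$$\sum_k\big((2-\theta p)\|g_k\|^2+\|w_k\|^2\big)<\infty.$$

If $\theta p<2$, this gives $g_k,g'_k\to0$, and $\sum R_k<\infty$ by (9).

If $\theta p=2$, we still have $w_k\to0$. Since (11) gives $w_k-\beta\delta_k\to0$, we get

$$g_{k+1}-g_k=\delta_k-w_{k+1}\to0.$$

For every fixed $j$, therefore, $z_{k+j}-z_k+j\theta cg_k\to0$ as $k\to\infty$. Thus

$$\limsup_k\|g_k\|\le\frac{2\sup_k\|z_k\|}{j\theta c}.$$

As $\{z_k\}$ is bounded and $j$ is arbitrary, $g_k\to0$. Then $g'_k=g_k+w_k\to0$ as well.

*Conclusion.* In all cases, (3)–(4) show that $(u_k,v_k)-(x_k,y_k)\to0$. Since $\mathrm{Gr}(T)$ is closed, every cluster point of the bounded sequence $\{z_k\}$ solves (P). The distance to such a cluster point converges, so it tends to zero.

When $\theta p<2$, the sequence $\{R_k\}$ is summable and nonincreasing, hence $o(1/k)$. This last step is the one used for Douglas–Rachford residuals in [2]. For $\theta=1$, relations (14), (15), and (9) give $E\ge\min(p,2-p)R$, and summing (13) proves (12). □

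The next theorem shows that the parameter conditions are sharp and that monotonicity alone is not enough.

THEOREM 3.3. (i) *If $\theta\ge2$ or $\theta p>2$, then MPD fails to converge, from some starting point, on a solvable convex problem of dimension at most two.*

(ii) *If $p\ne1$, there are a linear strongly monotone operator on $\mathbb R^4$ and a subspace for which MPD has an unbounded orbit for every $\theta>0$.*

*Proof.* (i) Let $\chi_V$ denote the indicator function of $V$. For $X=A=\mathbb R$ and $f=\chi_{\{0\}}$, the iteration is $x^+=(1-\theta)x$. This settles the case $\theta\ge2$.

Next take $X=\mathbb R^2$, $A=\mathbb R\times\{0\}$, and $f=\chi_V$, where $V$ is the line spanned by $(\cos\varphi,\sin\varphi)$. The two resolvents are the projections on $V$ and $V^\perp$, and the iteration matrix is

$$I+\theta\sin\varphi\begin{pmatrix}-\sin\varphi&c\cos\varphi\\-c\cos\varphi&-\sin\varphi\end{pmatrix}.$$

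Its eigenvalues have squared modulus

$$1-\theta\sin^2\varphi\,\big(2-\theta\sin^2\varphi-\theta p\cos^2\varphi\big).$$

If $\theta p>2$, this exceeds one for small $\varphi\ne0$.

(ii) Identify $\mathbb R^4$ with $\mathbb C^2$, take $A=\mathbb C\times\{0\}$, and let

$$T_\varepsilon=i\begin{pmatrix}\varepsilon&1\\1&1\end{pmatrix},\qquad\varepsilon\in\mathbb R.$$

This operator is skew, hence maximal monotone. Solving (2) gives the iteration matrix $I+\theta K$, where

$$K=\begin{pmatrix}-(p-p\varepsilon+ic\varepsilon)/d_1&-ip/d_1\\ip/d_2&-(p+ic\varepsilon)/d_2\end{pmatrix},$$

with $d_1=1+p-p\varepsilon+ic(1+\varepsilon)$ and $d_2=1+p-\varepsilon+ic(1+\varepsilon)$. Put $d=1+p+ic$. Then

$$\operatorname{tr}K=-\frac{2p}{d}+O(\varepsilon),\qquad\det K=\varepsilon\,\frac{p(2ic-p)}{d^2}+O(\varepsilon^2).$$

At $\varepsilon=0$, zero is a simple eigenvalue of $K$. For small $\varepsilon$ it moves to

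$$\nu=\varepsilon\,\frac{p-2ic}{2d}+O(\varepsilon^2),\qquad\text{so that}\qquad\operatorname{Re}\nu=\varepsilon\,\frac{p(p-1)}{2|d|^2}+O(\varepsilon^2).$$

Choose $\varepsilon$ small with the sign of $p-1$. Then $\operatorname{Re}\nu>0$. By continuity, an eigenvalue with positive real part persists when $T_\varepsilon$ is replaced by $T_\varepsilon+\rho I$ with $\rho>0$ small. For that eigenvalue, $|1+\theta\nu|>1$ for every $\theta>0$. □

Theorems 3.2 and 3.3, together with the known case $p=1$, establish the table in §1.

## 4. Large scaling factors in the weakly coupled case.

The bound $\theta p\le2$ is forced by a function whose domain is a line slightly tilted with respect to $A$. When $T$ nearly respects the splitting $X=A\oplus B$, much larger factors can be used. We write $\|a\|_Q^2=\langle Qa,a\rangle$.

DEFINITION 4.1. *Let $0\le\gamma<1$. A mapping $T:X\to X$ is $\gamma$-coupled if there is a symmetric positive definite matrix $Q$ with $QA\subset A$ such that, for all $a,\tilde a\in X$,*

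$$\|Ta-T\tilde a-Q(a-\tilde a)\|_{Q^{-1}}\le\gamma\|a-\tilde a\|_Q.$$

The algorithm does not use $Q$, which may be arbitrarily ill conditioned. For example, let $f(a_1,\dots,a_n)=\sum f_i(a_i)$ and let $A$ be the diagonal subspace. Then $\nabla f$ is $\gamma$-coupled whenever $(1-\gamma)H\preceq\nabla^2f_i\preceq(1+\gamma)H$ for a common positive definite $H$. Similarity of local Hessians is the property exploited by the DANE method [10], which is related to a limit of MPD (see the Appendix).

Put $M=(1-\gamma^2)Q$ and $N=Q^{-1}$. Both matrices leave $A$ and $B$ invariant. If $(\Delta a,\Delta b)$ is the difference of two points of $\mathrm{Gr}(T)$, squaring the inequality in Definition 4.1 gives the equivalent form

$$\|\Delta a\|_M^2+\|\Delta b\|_N^2\le2\langle\Delta a,\Delta b\rangle,\qquad MN=(1-\gamma^2)I.\tag{16}$$

The Cauchy–Schwarz inequality gives

$$(1-\gamma)\|\Delta a\|_Q^2\le\langle\Delta a,\Delta b\rangle\le(1+\gamma)\|\Delta a\|_Q^2=\frac{\|\Delta a\|_M^2}{1-\gamma}.\tag{17}$$

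Let $q_{\min}$ and $q_{\max}$ be the extreme eigenvalues of $Q$. Then $T$ is strongly monotone with modulus $\rho=(1-\gamma)q_{\min}$ and Lipschitz with constant $L=(1+\gamma)q_{\max}$. In particular, $T$ is bijective and (P) has a unique solution. By the symmetry of (16), $T^{-1}$ is also $\gamma$-coupled, with $M$ and $N$ exchanged.

The rates below involve

$$\sigma=\min(\lambda\rho,\ \mu/L),\qquad\text{which satisfies}\quad\lambda M\succeq\sigma I,\quad\mu N\succeq\sigma I,\quad p\ge\sigma^2\kappa.\tag{18}$$

Neither $\gamma$ nor $\sigma$ is changed by the normalization of §2. The constraint $p=1$ forces $\sigma\le\kappa^{-1/2}$, whereas independent factors make $\sigma$ as large as we wish.

THEOREM 4.2. *Let $T$ be $\gamma$-coupled, let $\theta=1$, and put $\omega=\gamma^2/(1-\gamma^2)$. If $\gamma\le1/\sqrt2$, then MPD converges for all $\lambda,\mu>0$. If $\gamma<1/\sqrt2$, the iteration is a contraction with ratio*

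$$\sqrt{\frac{1+\omega\sigma}{1+\sigma}}$$

*in the norm $\|z\|_*^2=\|x\|^2/\lambda+\|y\|^2/\mu+\|x\|_M^2+\|y\|_N^2$. Neither the threshold $1/\sqrt2$ nor the limiting ratio $\sqrt\omega$ can be improved.*

*Proof.* The normalization only multiplies this norm by a constant. In this proof, let $x,y,u,v,\dots$ denote the differences of these quantities for two starting points. The linear relations (2) still hold. Splitting (16) for $(u,v)$ along $A$ and $B$, and dropping $\|v_A\|_N^2$, we get

$$\|u_A\|_M^2-2\langle u_A,v_A\rangle\le\gamma^2\|u_B\|_Q^2-\|v_B-Qu_B\|_N^2.$$

Put $e=(Q+I/c)u_B$. Then $v_B-Qu_B=y-e$ and $\|u_B\|_Q\le\|e\|_N$. The right side is therefore at most

$$\max_e\big\{\gamma^2\|e\|_N^2-\|y-e\|_N^2\big\}=\omega\|y\|_N^2.$$

On the left side, $u_A=x^+$ and $v_A=(x-x^+)/c$. Thus

$$\|x^+\|_M^2+\frac1c\big(\|x^+\|^2-\|x\|^2+\|x^+-x\|^2\big)\le\omega\|y\|_N^2.$$

The same argument for $T^{-1}$ and $(v',u')$ gives this inequality with $(x,M)$ and $(y,N)$ exchanged. Adding the two yields

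$$\|z^+\|_*^2+\frac1c\|z^+-z\|^2\le\frac1c\|z\|^2+\omega\big(\|x\|_M^2+\|y\|_N^2\big).\tag{19}$$

By (18), $\|x\|_M^2+\|y\|_N^2\ge\sigma\|z\|^2/c$. This gives the stated ratio when $\omega<1$.

When $\omega=1$, apply (19) to an orbit and the solution. The orbit is bounded and its steps tend to zero. By continuity, its cluster points are fixed points, so it converges to the unique solution.

For sharpness, take $A=\mathbb R\times\{0\}$, $Q=I$, and $T=\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$. As $\lambda,\mu\to\infty$, the iteration tends to $x^+=(T^{-1}y)_A$, $y^+=(Tx)_B$. In coordinates, this is $x^+=-\gamma y/(1-\gamma^2)$, $y^+=\gamma x$, with eigenvalues $\pm i\sqrt\omega$. So the spectral radius tends to $\sqrt\omega$, which exceeds one when $\gamma>1/\sqrt2$. □

For gradients, relaxation removes the threshold on $\gamma$.

THEOREM 4.3. *Let $T=\nabla f$ be $\gamma$-coupled, with any $\gamma<1$. If $p>1$ and $\theta\le\frac12(1-\gamma)(1-1/p)$, then*

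$$R^+\le\Big(1-\frac{\theta\sigma}{2(1+\sigma)}\Big)R,$$

*and the iterates converge linearly to the solution. In particular, if $\lambda\ge2/\rho$, $\mu\ge2L$, and $\theta=(1-\gamma)/3$, then*

$$R^+\le\Big(1-\frac{1-\gamma}9\Big)R.$$

*Proof.* Put $\tau=\theta p/(p-1)\le(1-\gamma)/2$. Since $(p-1)g=w-r$, we have

$$z^+-z=\frac\tau c(r-w).$$

Let $\zeta=\tau r/c$, so that $\zeta_A=\tau(u-u')_A$ and $\zeta_B=-\tau(v-v')_B$. By (16),

$$\|\zeta_A\|_M^2+\|\zeta_B\|_N^2\le2\tau^2m.$$

We bound $W^+$ by inserting $a=u'+\zeta_A$ and $b=v+\zeta_B$ in (8). Recall that $\nabla f(u')=v'$ and $\nabla f^*(v)=u$. Integrating the upper bound in (17), for $T$ and for $T^{-1}$, gives

$$f(a)+f^*(b)\le f(u')+f^*(v)+\langle g',\zeta\rangle+\frac{\tau^2m}{1-\gamma}.$$

By (3)–(4), the other terms are

$$\langle y^+,a\rangle+\langle x^+,b\rangle=\langle z^+,g\rangle,\qquad\|a-x^+\|^2+\|b-y^+\|^2=\|g\|^2+\frac1p\|g'-\tau w\|^2.$$

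Subtracting $W$ and using (5), we obtain

$$\begin{aligned}W^+-W&\le\frac\tau c\big(\langle g',r\rangle-\langle g,r-w\rangle-\langle g',w\rangle\big)+\frac{\tau^2}{2c}\|w\|^2+\frac{\tau^2m}{1-\gamma}\\&=-\tau\Big(1-\frac\tau{1-\gamma}\Big)m-\frac\tau c\Big(1-\frac\tau2\Big)\|w\|^2\le-\frac{\tau m}2.\end{aligned}$$

On the other hand, (9), (5), and (6), followed by (16) and (18), give

$$\begin{aligned}2c(p-1)W&=\|w-r\|^2+(p-1)\big(\|w\|^2+2cD'\big)\\&\le p\big(\|u-u'\|^2+\|v-v'\|^2\big)+2cpm\\&\le2cp\,(1+1/\sigma)\,m.\end{aligned}$$

Thus $\tau m\ge\theta\sigma W/(1+\sigma)$, which proves the first inequality. By (4) and (10), $\|z_{k+1}-z_k\|^2\le\theta^2pR_k$. So the iterates converge linearly to a fixed point, which is the solution.

For the last assertion, note that $\sigma\ge2$ and hence $p\ge4$, so $\theta=(1-\gamma)/3$ is admissible. □

No fixed choice with $\lambda\mu=1$ gives a rate of this kind, even when $\gamma=0$. The example is a diagonal one, of the type used in [5].

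PROPOSITION 4.4. *Let $T=\operatorname{diag}(\rho,L,\rho,L)$ with $0<\rho\le L$, and let $A=\mathbb R^2\times\{0\}$. For any fixed $\lambda=1/\mu$ and any fixed relaxation factors $\theta_1$ on $x$ and $\theta_2$ on $y$, the spectral radius of the iteration is at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof.* The eigenvalues are $1-\theta_1\lambda q/(1+\lambda q)$ and $1-\theta_2/(1+\lambda q)$, for $q\in\{\rho,L\}$. The two coefficients of $\theta_1$ are in the ratio $\kappa_1=\kappa(1+\lambda\rho)/(1+\lambda L)$. Those of $\theta_2$ are in the ratio $\kappa_2=(1+\lambda L)/(1+\lambda\rho)$. Whatever $\theta_j$ is, one of the two corresponding eigenvalues has modulus at least $(\kappa_j-1)/(\kappa_j+1)$. Since $\kappa_1\kappa_2=\kappa$, one of the $\kappa_j$ is at least $\sqrt\kappa$. □

These results bear on the choice of the factors. In SPDG, a single factor must be large relative to $1/\rho$ to move $x$ quickly, and small relative to $1/L$ to move $y$ quickly. Under weak coupling, MPD removes this conflict, and it is enough to take both factors large. The price is a second resolvent and a second projection, which can be computed in parallel with the first. We claim no improvement on [5] in the worst case over all functions with given $\rho$ and $L$.

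## Appendix.

We place MPD with respect to three known methods.

*The partial inverse method.* Suppose that $T=T_1\oplus T_2$ acts separately on $A$ and $B$. Its partial inverse [11] is then $T_A=T_1\oplus T_2^{-1}$. For $\lambda=\mu=c$ and $\theta=1$, MPD reads

$$x^+=(I+cT_1)^{-1}x,\qquad y^+=(I+cT_2^{-1})^{-1}y,$$

that is, $z^+=(I+cT_A)^{-1}z$. For general $T$, this resolvent is hard to compute when $c\ne1$, as stressed in [6]. MPD is a computable substitute, in which $\sqrt{\lambda/\mu}$ scales the operator and $\sqrt{\lambda\mu}$ plays the role of Spingarn's proximal parameter.

*Extended Douglas–Rachford splitting.* Apply the method of [7] to $T$ and $\partial\chi_A$, with steps $\lambda$ and $\lambda'$, relaxation $\theta$, and state $\xi=x+\lambda y$. It computes $u=(I+\lambda T)^{-1}\xi$ and

$$\xi^+=\xi+\theta\Big(\big(u+\tfrac{\lambda'}{\lambda}(u-\xi)\big)_A-u\Big).$$

With $v=(\xi-u)/\lambda$, this becomes

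$$x^+=x+\theta\frac{\lambda'}\lambda(u_A-x),\qquad y^+=y+\theta(v_B-y).$$

This is SPDG with two relaxation factors [4]. It uses a single point of $\mathrm{Gr}(T)$, and Proposition 4.4 applies to it.

*DANE.* If $T=\nabla f$ is Lipschitz, $\theta=1$, and $\mu\to\infty$, the dual update tends to $y^+=(\nabla f(x))_B$. For separable $f$ and diagonal $A$, this is the gradient correction of DANE [10], and the primal update is its local step with regularization $1/\lambda$. DANE performs these two updates in turn, whereas MPD performs them simultaneously.
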